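# How Many Epochs Does Efficient PSRO Need? Tight State-Free Bounds and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient PSRO (EPSRO) solves a zero-sum game by repeatedly adding to each population a policy that is optimal against the opponent's whole population. Its exploitability decreases monotonically, but two questions remain: (1) *how many epochs* it needs, and (2) whether it *explores more efficiently* than PSRO. We answer both in the worst case. For games with horizon $H$ and $n$ actions per decision, the number of epochs needed to reach exploitability $\epsilon$ is
$$\exp\big(\Theta(\log n)^H/\epsilon\big).$$
The upper bound does not depend on the numbers of states, observations or information sets, and it holds for every sufficiently accurate inner solver. The same formula gives the worst-case range of skill, a parameter introduced in 2007. PSRO has no state-free guarantee, even with one step and three actions. In the other direction, we construct $n\times n$ matrix games on which every response of exact EPSRO is unique, yet reaching inverse-polynomial exploitability takes $2^{n^{\Omega(1)}}$ epochs. PSRO solves these games exactly within $2n$ epochs.

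## 1 Introduction

Policy Space Response Oracles (PSRO) [7, 10] approximate a Nash equilibrium by growing a small set of policies for each player. Zhou et al. [15] proposed EPSRO, which replaces the meta-game of PSRO with *unrestricted-restricted* (URR) games. In a URR game one player may use any policy, while the other mixes over its population. The outer loop of EPSRO is the Range of Skill algorithm, which Zinkevich, Bowling and Burch [16] used to solve large poker abstractions.

Two things are missing from the theory of this loop. First, its **number of epochs** is not understood. The regret bound of [15] takes the final population size as given, and the classical bound on that size is exponential in the size of the game [4, 9]. Second, its **exploration efficiency** has been compared with that of PSRO for a common pair of populations [15, Proposition 3.4]. The two methods build different populations, so this does not say which one finishes first.

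Our starting point is that a slow run contains a long list of policies, each beating all its predecessors. A match between two of them is then a communication protocol that compares their indices. States and observations act only as shared randomness, and only actions carry information about the indices. We measure this information with a potential built from harmonic functions, and prove that one step of play multiplies it by at most $1+7\ln n$.

This gives a convergence rate for EPSRO that is independent of the state space (Theorem 3.4), and we construct games that match it (Theorem 3.5). The guarantee extends to pipelined training and to many players. Finally, we show that each of PSRO and EPSRO can be exponentially slower than the other. For EPSRO this holds on explicit matrices and for every exact solver (Theorem 4.2).

## 2 Preliminaries

**Two-player Zero-sum Games.** An *$(H,n)$-game*, with $n\ge2$, is a finite partially observable stochastic game with $H$ steps. At each step both players receive observations and simultaneously choose among at most $n$ actions. Initial states, transitions and observations are arbitrary. The total return of player 1 lies in $[-1,1]$, and player 2 receives its negative. Matrix games, Markov games and limit poker are examples.

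Let $\Pi_i$ be the set of pure, history-dependent policies of player $i$. Expected utilities are $u_1=-u_2=u$. For a pair of mixtures $\sigma$,
$$\mathrm{NashConv}(\sigma)=\sum_{i=1}^2\max_{\pi_i\in\Pi_i}u_i(\pi_i,\sigma_{-i}).$$

**PSRO and EPSRO.** At each epoch, PSRO computes an equilibrium of the game restricted to both populations and adds a pure best response for each player. Algorithm 1 lists EPSRO.

> **Algorithm 1: EPSRO with solver accuracy $\delta$**
>
> **Input:** nonempty finite populations $\Pi_1^{r,1},\Pi_2^{r,1}$.
>
> For epochs $e=1,2,\dots$:
>
> 1. For each player $i$, find $\pi_i^e\in\Delta(\Pi_i)$ and $\sigma_{-i}^e\in\Delta(\Pi_{-i}^{r,e})$ with
> $$\max_{\pi_i\in\Pi_i}u_i(\pi_i,\sigma_{-i}^e)-\min_{\pi_{-i}\in\Pi_{-i}^{r,e}}u_i(\pi_i^e,\pi_{-i})\le\delta.\tag{1}$$
> 2. Set $\Pi_i^{r,e+1}=\Pi_i^{r,e}\cup\{\pi_i^e\}$ for both players.
>
> **Output:** the current meta-strategies $\sigma^e=(\sigma_1^e,\sigma_2^e)$.

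Any execution is a *$\delta$-run*, and it is *exact* if $\delta=0$. We make no assumption about how (1) is achieved.

## 3 The Epoch Complexity of EPSRO

### 3.1 Modeling Runs as Ladders

**Definition 3.1** (*derived from [16]*). An *$\epsilon$-ladder* of length $N$ is a list of pairs $(\pi_1^t,\pi_2^t)$ of mixed policies, $1\le t\le N$, such that
$$u(\pi_1^t,\pi_2^s)-u(\pi_1^s,\pi_2^t)\ge\epsilon\qquad\text{for all }t>s.$$
The *range of skill* at margin $\epsilon$ is the greatest length of an $\epsilon$-ladder.

The next lemma is essentially the termination argument of [16].

**Lemma 3.2.** In a $\delta$-run, suppose that $\epsilon:=\mathrm{NashConv}(\sigma^T)-4\delta$ is positive. Then the policies added in epochs $1,\dots,T$ form an $\epsilon$-ladder. (See Appendix B.1.)

### 3.2 A State-Free Convergence Rate

**Theorem 3.3** (*Range of Skill*). Every $\epsilon$-ladder in an $(H,n)$-game has length $N$ satisfying
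$$\ln N\le 2+\frac{4(1+7\ln n)^H}{\epsilon}.$$
(See Appendix B.2.)

Combining this with Lemma 3.2 gives the rate.

**Theorem 3.4** (*Convergence Rate of EPSRO*). In every $(H,n)$-game, every $\delta$-run satisfies, for all $T\ge8$,
$$\mathrm{NashConv}(\sigma^T)\le4\delta+\frac{4(1+7\ln n)^H}{\ln T-2}.$$

In poker, for instance, the guarantee depends only on the betting rules. A larger deck or a finer card abstraction makes each URR game harder to solve, but leaves the bound on the number of epochs unchanged. For matrix games the bound is $n^{O(1/\epsilon)}$.

### 3.3 A Matching Lower Bound

**Theorem 3.5** (*Tightness*). Let $H\ge1$, $n\ge5$ and $0<\epsilon\le1$. There is a fully observable $(H,n)$-game and an exact run, started from one policy per player, in which $\mathrm{NashConv}(\sigma^e)=\epsilon$ for at least
$$\exp\left(\frac1\epsilon\Big(\frac{\ln n}{3000}\Big)^H\right)$$
epochs. (See Appendix B.3.)

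By Lemma 3.2, this run is also an $\epsilon$-ladder. Hence the logarithms of the worst-case number of epochs and of the worst-case range of skill are both $\Theta(\log n)^H/\epsilon$, with absolute constants in the $\Theta$. For fixed $H$ and $n\ge5$, the worst-case rate is exactly of order $1/\log T$.

### 3.4 Pipelines and More Players

The pipeline solver of [15] trains several levels at once. Suppose a level is frozen only when it satisfies (1) against all lower opposing levels in their frozen form. Then the frozen policies form a $\delta$-run. Theorem 3.4 therefore holds for any number of workers, with $T$ counting frozen levels.

Zhou et al. also ask for a multi-player version. Consider a general-sum game with $m\ge2$ players, horizon $H$, $n$ actions per decision and returns in $[0,1]$. Following Hart and Schmeidler [5], form a zero-sum game between a *mediator* and a *deviator*. The mediator picks a joint policy $\boldsymbol\pi$. The deviator picks a player $i$ and a policy $\pi_i'$, and earns $u_i(\pi_i',\boldsymbol\pi_{-i})-u_i(\boldsymbol\pi)$.

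**Corollary 3.6.** After $T\ge8$ epochs of a $\delta$-run on this game, the mediator's meta-strategy is a coarse correlated equilibrium with error at most
$$4\delta+\frac{4(1+7m\ln n)^H}{\ln T-2}.$$
(See Appendix B.2.)

## 4 Comparison of Exploration Efficiency

### 4.1 Games with Many States

A simple example in the spirit of [14] shows that Theorem 3.4 has no analogue for PSRO.

**Proposition 4.1.** For every $S$, there is a $(1,3)$-game with $S$ states and a run of PSRO, with exact meta-equilibria and exact best responses, whose NashConv equals $1/3$ for at least $e^{S/8}$ epochs. (See Appendix B.4.)

On these games, every exact run of EPSRO reaches exploitability $\epsilon$ within $e^{O(1/\epsilon)}$ epochs, whatever $S$ is.

### 4.2 High-dimensional Matrix Games

Theorem 3.5 and Proposition 4.1 choose unfavorably among exact solutions. One might hope that good tie-breaking makes exact EPSRO polynomial in the size of the game and in $1/\epsilon$. It does not.

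**Theorem 4.2** (*Exponentially Many Forced Epochs*). There is a constant $C$ with the following property. For every $b\ge2$ there is an antisymmetric $n\times n$ matrix game with $n\le b^C$, whose entries are $O(b)$-bit rationals in $[-1,1]$. When both populations start from its first action, every exact run of EPSRO satisfies, in each epoch $e\le2^b$:

1. the response $\pi_i^e$ is the unique maximin strategy of its URR game;
2. $\mathrm{NashConv}(\sigma^e)\ge b^{-C}$.

(See Appendix B.5.)

PSRO adds a new pure action in every epoch until it reaches an equilibrium, so it finishes within $2n$ epochs. EPSRO adds mixed strategies, and the construction forces these to count through all $b$-bit numbers.

## 5 Related Work

Zinkevich et al. [16] introduced the range of skill and suggested that it is small in natural games. Hansen, Miltersen and Sørensen [4] showed that it can be doubly exponential in the depth of a game tree. The idea of building ladders from protocols for Greater-Than is theirs. McAleer et al. [9] cite the exponential convergence guarantee of the Range of Skill algorithm as a drawback, and add best responses instead. Theorem 4.2 shows that this drawback is real. We know of no earlier superpolynomial lower bound for this algorithm that holds for every exact solver.

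Assos et al. [1] analyze double oracle variants, including one for coarse correlated equilibria, through ladders of mixed strategies. Their bound is $\exp(O(d/\epsilon^2))$ for sequential fat-shattering dimension $d$, which is $n^{O(1/\epsilon^2)}$ for matrices.

Once a game is viewed as a protocol, known communication bounds also give state-free estimates, though weaker ones. Round elimination [12] with amplification gives $\ln N\le(H\log n/\epsilon)^{O(H)}$. The discrepancy bound of Srinivasan and Yehudayoff [13] gives $\ln N\le n^{O(H)}/\epsilon$. Theorem 3.3 has the correct dependence on $n$ and $\epsilon$ together. Algorithms that prescribe their own updates can be far faster than the URR loop [6], which accepts any solver.

Several tools are borrowed. Hilbert-kernel weights for Greater-Than appear in [13], and our potential extends the Green's formula proof of Zygmund's $L\log L$ inequality [17]. Algorithm 2 combines prefix hashing [11] with weighted noisy search [2]. The proof of Theorem 4.2 uses modular fingerprints as in [3], the linear description of lexicographic order [8], and the standard encoding of circuits by linear inequalities.

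## 6 Conclusions

The worst-case number of EPSRO epochs is determined by the horizon, the number of actions and the accuracy. URR games give a guarantee that PSRO lacks, but they can also be exponentially slower than PSRO.

Our results have three limits. They count epochs and do not bound the cost of solving each URR game. Theorem 3.5 uses chance moves, so the exact dependence on $\epsilon$ for plain matrices is not settled here. Theorem 4.2 concerns exact solvers, and a regularized approximate solver may leave the forced path.

## Appendix A: Algorithms

Algorithm 2 compares two strings in $H$ simultaneous rounds, using $3m$ bits per player per round. It keeps a weight $w(i)$ for the hypothesis that the strings first differ at position $i$. The weights depend only on the messages, so both players know them.

> **Algorithm 2: Compare**
>
> **Input:** each player holds a string in $\{0,1\}^B$. Initially $w$ is uniform on $\{1,\dots,B\}$.
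>
> In each of $H$ rounds:
>
> 1. For $k=1,\dots,m$, let $c_k$ be the least $i$ with $w(1)+\dots+w(i)\ge k/m$. Form $2m$ *tests*, of lengths $c_k$ and $c_k-1$.
> 2. For each test, draw a fresh public random function from strings to $\{0,1\}$. Each player sends its value on their own prefix of that length. Each player also sends their bits at positions $c_1,\dots,c_m$.
> 3. For each test, of length $c$, multiply $w(i)$ by $2^{-1/2}$ for all $i\le c$. If the two hash values differ, set $w(i)=0$ for all $i>c$.
> 4. Normalize $w$. If all weights vanish, reset it to uniform.
>
> **Output:** if some $c_k$ of the last round has final weight above $1/2$, take the least such $k$ and output player 1's announced bit minus player 2's. Otherwise output $0$.

## Appendix B: Proofs

### B.1 A Proof of Lemma 3.2

Let $t\le T$. The mixture $\sigma_{-i}^t$ is supported on $\Pi_{-i}^{r,T}$, so (1) gives
$$\max_{\pi_i}u_i(\pi_i,\sigma_{-i}^T)\le\delta+u_i(\pi_i^T,\sigma_{-i}^t)\le\delta+\max_{\pi_i}u_i(\pi_i,\sigma_{-i}^t).$$
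Summing over $i$ yields $\mathrm{NashConv}(\sigma^t)\ge\epsilon+2\delta$.

For $s<t$, the policies of epoch $s$ belong to the populations of epoch $t$. Applying (1) to both players gives
$$u(\pi_1^t,\pi_2^s)-u(\pi_1^s,\pi_2^t)\ge\mathrm{NashConv}(\sigma^t)-2\delta\ge\epsilon.\qquad\square$$

### B.2 Proofs of Theorem 3.3 and Corollary 3.6

In this subsection $\pi$ without a subscript is the usual constant, and $\Delta$ is the Laplacian. Let $\mathsf m$ be the uniform probability measure on the unit circle. On the unit disc let $d\gamma=\frac1{2\pi}\ln\frac1{|z|}\,dA$, where $dA$ is area. Green's formula says that every $F$ that is smooth near the closed disc satisfies
$$\int F\,d\mathsf m-F(0)=\int\Delta F\,d\gamma.\tag{2}$$

Call a function *admissible* if it is positive and harmonic near the closed disc. For admissible $f$ and $g$, define the potential
$$\Phi(f,g)=f(0)g(0)+\int fg\,\big(|\nabla\ln f|^2+|\nabla\ln g|^2\big)\,d\gamma.$$

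Let $\tilde g$ be the harmonic conjugate of $g$ with $\tilde g(0)=0$. Then $\Delta(f\tilde g)=2\nabla f\cdot\nabla\tilde g$ and $|\nabla\tilde g|=|\nabla g|$. By (2) and the AM–GM inequality,
$$\Big|\int f\tilde g\,d\mathsf m\Big|\le2\int|\nabla f||\nabla g|\,d\gamma\le\Phi(f,g).\tag{3}$$

The main step is to bound the growth of $\Phi$ when $f$ and $g$ are split.

**Lemma B.1** (*One Step of Play*). Let $f=\sum_af_a$ and $g=\sum_bg_b$ be sums of at most $n$ admissible functions each. Then
$$\sum_{a,b}\Phi(f_a,g_b)\le(1+7\ln n)\,\Phi(f,g).$$

*Proof.* Put $\ell=\ln n$, $\alpha=\nabla\ln f$ and $\beta=\nabla\ln g$. Define $I_f$ by
$$fI_f=\sum_a\frac{|\nabla f_a|^2}{f_a}-\frac{|\nabla f|^2}{f},$$
and define $I_g$ likewise. Both are nonnegative by Cauchy–Schwarz. Summing the definition of $\Phi$ gives
$$\sum_{a,b}\Phi(f_a,g_b)=\Phi(f,g)+\int fg\,(I_f+I_g)\,d\gamma.\tag{4}$$

Let $\eta\in[0,\ell]$ be the entropy of the probability vector $(f_a/f)_a$, so that $f\eta=f\ln f-\sum_af_a\ln f_a$. Every admissible $v$ satisfies $\Delta(v\ln v)=|\nabla v|^2/v$. Hence $\Delta(f\eta)=-fI_f$.

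Let $\phi(\eta)=2\eta-\eta^2/(2\ell)$. On $[0,\ell]$ we have
$$0\le\phi\le\tfrac32\ell,\qquad1\le\phi'\le2,\qquad\phi''=-1/\ell.$$
Since $f$ is harmonic,
$$\Delta(f\phi(\eta))=\phi'\,\Delta(f\eta)+f\phi''|\nabla\eta|^2=-f\big(\phi'I_f+|\nabla\eta|^2/\ell\big).$$
Since $g$ is harmonic,
$$\begin{aligned}\Delta(fg\,\phi(\eta))&=fg\Big[-\phi'I_f-\frac{|\nabla\eta|^2}{\ell}+2\phi\,\alpha\cdot\beta+2\phi'\,\beta\cdot\nabla\eta\Big]\\&\le fg\Big[-I_f+\tfrac32\ell\big(|\alpha|^2+|\beta|^2\big)+4\ell|\beta|^2\Big].\end{aligned}$$
The last line uses $4|\beta||\nabla\eta|\le|\nabla\eta|^2/\ell+4\ell|\beta|^2$.

By (2), the $\gamma$-integral of the left side is at least $-\frac32\ell f(0)g(0)$. Therefore
$$\int fg\,I_f\,d\gamma\le\tfrac32\ell\,\Phi(f,g)+4\ell\int fg\,|\beta|^2d\gamma.$$
Adding the same inequality with $f$ and $g$ exchanged bounds the integral in (4) by $7\ell\,\Phi(f,g)$. $\square$

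An *$(H,n)$-protocol* is a deterministic procedure in which two parties hold inputs $t$ and $s$. In each of $H$ rounds, each party sends one of $n$ symbols, chosen from its own input and the earlier transcript. The output is a number in $[-1,1]$ determined by the transcript.

**Proposition B.2.** Let the $N\times N$ matrix $M$ be a convex combination of output matrices of $(H,n)$-protocols. If $M(t,s)-M(s,t)\ge\epsilon>0$ for all $t>s$, then
$$\ln N\le2+\pi(1+7\ln n)^H/\epsilon.$$

*Proof.* Divide the upper half of the circle into consecutive equal arcs $J_1,\dots,J_N$, in order of increasing angle. Fix $0<\rho<1$. Let $\omega_t(z)$ be the Poisson integral of $\mathbf 1_{J_t}$, evaluated at $\rho z$. For nonempty $R\subseteq\{1,\dots,N\}$, the function $\omega_R=\sum_{t\in R}\omega_t$ is admissible. Set
$$W^\rho_{ts}=\int\omega_t\,\tilde\omega_s\,d\mathsf m.$$
We bound $\sum_{t,s}W^\rho_{ts}M(t,s)$ from both sides.

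*Upper bound.* Consider one protocol. The inputs that produce a given partial transcript form a rectangle $R\times C$. The next round splits each of $R$ and $C$ into at most $n$ nonempty parts. By Lemma B.1, the sum of $\Phi(\omega_R,\omega_C)$ over the current rectangles grows by a factor of at most $1+7\ln n$ per round.

Initially there is one rectangle, and both of its functions equal $F=\sum_t\omega_t\le1$. By (2),
$$\Phi(F,F)=F(0)^2+\int\Delta(F^2)\,d\gamma=\int F^2d\mathsf m\le\int F\,d\mathsf m=\tfrac12.$$
The output is constant on each final rectangle. Applying (3) to these rectangles and averaging over protocols gives
$$\Big|\sum_{t,s}W^\rho_{ts}M(t,s)\Big|\le\tfrac12(1+7\ln n)^H.\tag{5}$$

*Lower bound.* Let $\rho\to1$. Then $\omega_t\to\mathbf 1_{J_t}$ in $L^2(\mathsf m)$. Conjugation is a bounded antisymmetric operator on $L^2(\mathsf m)$, with principal-value kernel $\cot\frac{\theta-\theta'}2$ [17]. So $W^\rho$ tends to an antisymmetric matrix $W$ with
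$$W_{ts}=\frac1{4\pi^2}\int_{J_t}\int_{J_s}\cot\frac{\theta-\theta'}2\,d\theta'\,d\theta>0\qquad(t>s).$$

Points at angular distance more than $\pi/N$ lie in different arcs. Also $\cot(x/2)\ge\frac2x(1-\frac x\pi)$ on $(0,\pi]$, because $\sin(x/2)\le x/2$ and $\cos(x/2)\ge1-x/\pi$. Thus
$$\sum_{t>s}W_{ts}\ge\frac1{4\pi^2}\int_{\pi/N}^{\pi}(\pi-x)\cot\frac x2\,dx\ge\frac1{2\pi}\int_{1/N}^1\frac{(1-y)^2}{y}\,dy\ge\frac{\ln N-2}{2\pi}.$$
By antisymmetry, $\sum_{t,s}W_{ts}M(t,s)\ge\epsilon(\ln N-2)/(2\pi)$. Comparing with (5) proves the claim. $\square$

**Proof of Theorem 3.3.** Let $M(t,s)=u(\pi_1^t,\pi_2^s)$. Draw a pure policy independently from each mixture in the ladder. Also draw all randomness of the environment in advance, by fixing its response to every possible history.

After these draws, the joint actions played so far determine the state and both players' observations. Player 1's next action is therefore a function of $t$ and the earlier joint actions. Likewise, player 2's is a function of $s$ and those actions. The complete sequence of joint actions determines the return.

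This is an $(H,n)$-protocol, and its average over the draws is $M$. Proposition B.2 applies, and $\pi<4$. $\square$

**Proof of Corollary 3.6.** The deviator's payoff is the average of $2u_i(\pi_i',\boldsymbol\pi_{-i})-1$ and $1-2u_i(\boldsymbol\pi)$. Fix all randomness as above. At each step, let the mediator send its joint action, and let the deviator send $i$ and its own action. That action replaces player $i$'s action for the first term, and is ignored for the second.

Since $mn\le n^m$, each term is an average of $(H,n^m)$-protocols. Lemma 3.2 and Proposition B.2 give the stated bound on NashConv. A coarse correlated equilibrium exists, so the deviator's value is at most $0$. Hence the best deviation from the mediator's meta-strategy gains at most NashConv. $\square$

### B.3 A Proof of Theorem 3.5

**Lemma B.3.** Let $m\ge180$ and $B=\lfloor(m/9)^H/20\rfloor$. The output of Algorithm 2 changes sign when the players are exchanged, and it is $0$ on equal strings. Its expectation is at least $3/4$ when player 1's string is lexicographically larger.

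*Proof.* The first two claims follow from the definition. Suppose the strings first differ at position $i^*$. The weight of $i^*$ never vanishes, since tests of length less than $i^*$ always match.

Fix a round, condition on the past, and take $i$ with $w(i)>0$. A test of length $c$ changes the ratio $w(i)/w(i^*)$ in only two cases:

- If $i\le c<i^*$, it multiplies the ratio by $2^{-1/2}$.
- If $i^*\le c<i$, it multiplies the ratio by $\sqrt2$ or by $0$, with equal probability.

The tests are independent. The expected factor is therefore $2^{-d(i)/2}$, where $d(i)$ is the number of tests of these two kinds.

An interval of positions of total weight $y$ contains $c_k$ for at least $my-1$ values of $k$. For $i>i^*$, the tests of length $c_k-1$ give $d(i)\ge m\,w((i^*,i])-1$. For $i<i^*$, the tests of length $c_k$ give $d(i)\ge m\,w([i,i^*))-1$. Comparing the sum on each side of $i^*$ with an integral,
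$$\sum_{i\ne i^*}w(i)2^{-d(i)/2}\le2\sqrt2\int_0^\infty2^{-my/2}dy=\frac{4\sqrt2}{m\ln2}\le\frac9m.$$

Let $w_h$ be the normalized weights after round $h$, and put
$$Z_h=\sum_{i\ne i^*}\frac{w_h(i)}{w_h(i^*)}=\frac1{w_h(i^*)}-1,\qquad q=\frac9m\le\frac1{20}.$$
We have shown that $\mathbb EZ_h\le q(1+\mathbb EZ_{h-1})$. Since $Z_0=B-1$, it follows that $\mathbb EZ_h\le q^hB+1/19$. Markov's inequality gives
$$\Pr\big[w_H(i^*)\le\tfrac12\big]\le\frac1{20}+\frac1{19},\qquad\Pr\big[w_{H-1}(i^*)<\tfrac1m\big]\le\frac1{180}+\frac{20}{19m}.$$

These probabilities sum to less than $1/8$. Outside both events, $i^*$ is one of the last round's positions $c_k$ and has final weight above $1/2$, so the output is $1$. The expectation is at least $7/8-1/8$. $\square$

**The game.** First let $n\ge2^{542}$. Put $m=\lfloor(\log_2n-2)/3\rfloor\ge180$ and $d=\lfloor1/\epsilon\rfloor$, and take $B$ from Lemma B.3.

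The initial state consists of three independent draws: a uniform index $j\in\{1,\dots,d\}$, a uniformly random function $\chi$ from strings of length at most $dB$ to $\{\pm1\}$, and the random functions of Algorithm 2. Later states also record all previous actions. Both players see the state.

At each step a player sends $3m$ bits. At the first step the player also sends a sign, or may instead *resign*. This needs at most $2^{3m+1}+1\le n$ actions. The returns are as follows.

- A player who resigns alone receives $-\epsilon/2$. If both resign, both receive $0$.
- Otherwise player 1 receives the product of the two signs and the output that Algorithm 2 computes from the messages.

The game is symmetric.

**The policies.** Split $t\in\{0,1\}^{dB}$ into $d$ blocks of length $B$. Policy $\pi^t$ never resigns. Its sign is the value of $\chi$ on the first $j-1$ blocks of $t$, and it runs Algorithm 2 on block $j$.

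Let $t>s$ first differ in block $j^*$. For $j<j^*$ the return is $0$. For $j=j^*$ the signs agree, and the expected return is at least $3/4$. For $j>j^*$ the product of the signs is unbiased and independent of the output, so the expected return is $0$. Hence
$$u(\pi^t,\pi^s)\ge\frac3{4d}\ge\frac\epsilon2.$$

**The run.** Start both populations with the policy that always resigns. Suppose they now also contain exactly the policies $\pi^s$ with $s<t$. No policy earns more than $\epsilon/2$ against resignation, and $\pi^t$ earns at least $\epsilon/2$ against the whole population. So $\pi^t$, paired with resignation, solves each URR game exactly, and NashConv equals $\epsilon$.

This continues for $N=2^{dB}$ epochs. Using $d\ge1/(2\epsilon)$, $B\ge(m/9)^H/40$ and $m\ge(\log_2n)/4$, we obtain
$$\ln N\ge\frac{\ln2}{80\epsilon}\Big(\frac{\log_2n}{36}\Big)^H\ge\frac1\epsilon\Big(\frac{\ln n}{3000}\Big)^H.$$

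For $5\le n<2^{542}$, take $B=1$. Replace Algorithm 2 by one step in which the players announce their bits and the output is the difference. This uses five actions and gives $\ln N\ge(\ln2)/(2\epsilon)$, which exceeds the claimed bound in this range. $\square$

For bounded $n\ge5$, one can instead take $m=180$ and spread each round over $540$ steps. Thus the number of epochs is doubly exponential in $H$ in that case too.

### B.4 A Proof of Proposition 4.1

Both players see a uniformly random state in $\{1,\dots,S\}$. Player 1 chooses a bit, and player 2 guesses it or abstains. Player 2 earns $1/3$ for a correct guess, $-1$ for a wrong guess and $0$ for abstaining.

By Hoeffding's inequality, a Hamming ball of radius $S/4$ covers at most an $e^{-S/8}$ fraction of $\{0,1\}^S$. Greedy selection gives $N\ge e^{S/8}$ strings $a^1,\dots,a^N$ at pairwise distance at least $S/4$. We view them as policies. For $s\ne t$, guessing $a^s$ against $a^t$ earns at most $\frac34\cdot\frac13-\frac14=0$.

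At epoch $t$, let the populations be $\{a^1,\dots,a^t\}$ and $\{\text{abstain},a^1,\dots,a^{t-1}\}$. Then $(a^t,\text{abstain})$ is a meta-equilibrium with NashConv $1/3$. Guessing $a^t$ is a best response to $a^t$. Every policy, including $a^{t+1}$, is a best response to abstention. Adding these two responses gives the populations of epoch $t+1$. $\square$

### B.5 A Proof of Theorem 4.2

The game has *guard* actions and *body* actions. EPSRO first collects all the guards, which then impose linear constraints on later responses. These constraints force the responses to encode the strings $t\in\{0,1\}^b$ in lexicographic order.

**Step 1: encoding a counter.** Let $\mu\in(0,1/3]$ be fixed later. Put
$$v(t)=\sum_{i=1}^b7^{-i}t_i\in[0,\tfrac16],\qquad U_t=1-\mu v(t)\in[\tfrac12,1].$$
Choose a prime $p\in[4b^2,8b^2]$. For $r\in\mathbb F_p$ and a string $z$ of length less than $b$, define
$$h_r(z)=\Big(\text{position of the last zero of }z,\ \ \sum_jz_jr^j\bmod p\Big),$$
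where the position is $0$ if $z$ has no zero. Distinct strings of equal length collide for at most $b$ values of $r$.

Let $w_i(t)=1$ if $t_j=1$ for all $j>i$, and let $w_i(t)=2$ otherwise. For each triple $k=(i,r,y)$, where $y$ is a possible hash value, set
$$E_k(t)=\mathbf 1[t_i=1,\ h_r(t_{<i})=y],\qquad\alpha_k(t)=U_tE_k(t),$$
$$\beta_k(t)=w_i(t)\,\mathbf 1[t_i=0,\ h_r(t_{<i})=y].$$

A circuit of $\mathrm{poly}(b)$ AND and NOT gates computes every $E_k$, and for every $k$ two bits whose sum is $\beta_k$. Let $x^t\in[0,2]^D$ list the bits of $t$, all gate values, and all $\alpha_k(t)$ and $\beta_k(t)$. Here $D=\mathrm{poly}(b)$.

For a general $x\in\mathbb R_{\ge0}^D$, write $x_1,\dots,x_b$, $E_k$, $\alpha_k$ and $\beta_k$ for the corresponding coordinates, and put $v(x)=\sum_{i\le b}7^{-i}x_i$. Define the antisymmetric bilinear form
$$\varphi(x,x')=\frac1p\sum_k(\alpha_k\beta_k'-\beta_k\alpha_k').$$

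We claim that
$$\varphi(x^t,x^s)\ge U_t\qquad\text{for all }t>s.\tag{6}$$
Let $i$ be the first position where $t$ and $s$ differ. Positions before $i$ contribute $0$, and position $i$ contributes $U_tw_i(s)$. A position $j>i$ contributes only when $h_r(t_{<j})=h_r(s_{<j})$. There are two cases.

- If $w_i(s)=1$, the last zero of $s_{<j}$ is at $i$, whereas $t_i=1$. There are no collisions, and $\varphi(x^t,x^s)=U_t$.
- If $w_i(s)=2$, then $\varphi(x^t,x^s)\ge2U_t-2b^2/p\ge U_t$.

This proves (6).

**Step 2: constraints.** For each gate $z=z'\wedge z''$, require $z\le z'$, $z\le z''$ and $z\ge z'+z''-1$. For each gate $z=\neg z'$, require $z=1-z'$. Require each $\beta_k$ to equal the sum of its two gates. For each $k=(i,r,y)$, require
$$E_k-\mu v(x)\le\alpha_k\le E_k$$
and
$$\alpha_k\le x_i,\qquad\alpha_k\le1-\mu v(x)-(1-\mu)(1-x_i).\tag{7}$$
Write these as affine inequalities $c_l(x)\ge0$ for $1\le l<K$, where $K=\mathrm{poly}(b)$. Put $c_K\equiv0$.

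Every $x^t$ satisfies all the constraints. Moreover, $x^t$ is the only nonnegative solution whose first $b$ coordinates are $t$. Indeed, the gates are determined one at a time, and they determine each $\beta_k$. If $E_k=0$, then $\alpha_k=0$. If $E_k=1$, then $x_i=1$ and $\alpha_k=U_t$.

**Step 3: the game.** The body actions are the $D+1$ vertices of the simplex
$$Q=\{x\in\mathbb R^D_{\ge0}:\|x\|_1\le2D\}.$$
Their mixtures correspond bijectively to the points of $Q$, which include every $x^t$. The guard actions are $g_1,\dots,g_K$. Define payoffs by antisymmetry and
$$u(x,x')=\varphi(x,x'),\qquad u(x,g_l)=1-\mu v(x)+c_l(x),\qquad u(g_l,g_{l'})=L-l\quad(l>l').$$

Choose an integer $L=\mathrm{poly}(b)$ such that $L-K$ exceeds the absolute value of every payoff involving a body action, for all $\mu\le1/3$. In particular $L-K>1$. Then fix $\mu=1/(13bL)$. All payoffs are $O(b)$-bit rationals in $[-L,L]$. Both populations start from $g_1$.

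**Step 4: the guards are added first.** Suppose both populations are $\{g_1,\dots,g_e\}$ with $e<K$. The action $g_{e+1}$ earns $L-e-1$ against every member. Every other action earns strictly less against $g_e$. So $g_{e+1}$ is the unique maximin strategy, and the URR value exceeds $1$.

**Step 5: the counter advances by one.** Suppose both populations consist of all the guards and all $x^s$ with $s<t$. By (6) and Step 2, $x^t$ earns at least $U_t$ against every member. We show that no other strategy does.

Consider any strategy with this guarantee. Let $\lambda$ be its total mass on guards. Guards earn at most $0$ against $g_K$, so $\lambda<1$. Let $x\in Q$ be its normalized body part, and put $\kappa=v(t)-v(x)\le1/6$.

The guarantee against $g_K$ gives $(1-\lambda)(U_t+\mu\kappa)\ge U_t$. Hence
$$\kappa\ge0,\qquad\lambda\le2\mu\kappa\le\tfrac12.\tag{8}$$
The guarantee against $g_l$ gives $(1-\lambda)(U_t+\mu\kappa+c_l(x))+\lambda L\ge U_t$. Together with (8), this yields
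$$c_l(x)\ge-6L\mu\kappa\qquad\text{for all }l.\tag{9}$$
Every guard earns a negative payoff against every $x^s$. Therefore $\varphi(x,x^s)\ge U_t$ for all $s<t$.

Now fix $i$ with $t_i=1$, and take $s=(t_1,\dots,t_{i-1},0,1,\dots,1)<t$. For each $r$, the nonzero coordinates $\beta_k(s)$ are one of value $1$ at position $i$, and one of value $2$ at each position $j<i$ with $t_j=0$. Drop the subtracted terms of $\varphi$, which are nonnegative, and apply (7) with the slack allowed by (9):
$$U_t\le\varphi(x,x^s)\le U_t+\mu\kappa-(1-\mu)(1-x_i)+2\sum_{j<i,\ t_j=0}x_j+12bL\mu\kappa.$$
Since $\mu(1+12bL)\le1$ and $\mu\le1/3$, this gives
$$1-x_i\le\tfrac32\kappa+3\sum_{j<i,\ t_j=0}x_j.\tag{10}$$

Using $\sum_{i>j}7^{-i}\le7^{-j}/6$, we conclude that
$$\kappa=\sum_{i:\,t_i=1}7^{-i}(1-x_i)-\sum_{j:\,t_j=0}7^{-j}x_j\le\frac\kappa4-\frac12\sum_{j:\,t_j=0}7^{-j}x_j.$$
Because $\kappa\ge0$ and $x\ge0$, this forces $\kappa=0$, and $x_j=0$ whenever $t_j=0$. Then (10) gives $x_i\ge1$ whenever $t_i=1$, and $\kappa=0$ makes each of these an equality.

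By (8) and (9), $\lambda=0$ and $x$ satisfies every constraint. Step 2 now gives $x=x^t$. Thus $x^t$ is the unique maximin strategy, and the URR value is $U_t\ge1/2$.

**Step 6: conclusion.** An exact solution of a URR game contains a maximin strategy. By induction, every exact run adds $g_2,\dots,g_K$ and then all $2^b$ strategies $x^t$ in order. In an exact run, NashConv is the sum of the two URR values, so it is at least $1$ throughout these epochs. Dividing all payoffs by $L$ puts them in $[-1,1]$ and leaves NashConv at least $1/L$. Both $L$ and $n=D+1+K$ are at most $b^C$ for an absolute constant $C$. $\square$
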